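# How Many Chosen Seeds Is a Private Model Worth? Insights from Rational Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

For some pairs of adjacent datasets, one synthetic point generated from an adversarial seed reveals as much as the private linear model that produced it. We ask how many chosen seeds are needed for *every* pair. For first-order training followed by output perturbation, we show that the answer is essentially the degree needed to approximate the optimizer's residual polynomial by a rational function. For gradient descent, the privacy loss that escapes $l$ seeds decays exponentially, uniformly in the dimensions and the training time. For long training its worst-case rate is exactly $(9.28903\ldots)^{-l}$, given by Halphen's constant. In contrast, after $t$ steps with high momentum on a Gaussian design with noiseless labels, $l$ adaptive seeds recover only a fraction $O(l/t)$ of the loss. For Noisy Gradient Descent, four seeds match the model at convergence, while at finite time the number required is logarithmic in the accuracy.

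## 1. Introduction

Differential privacy (DP) is usually proved against an adversary who sees the trained model. An adversary who sees only synthetic data may learn less. Pierquin et al. (2025) established such an amplification for linear regression with hidden random seeds. They also showed that it can vanish when the adversary picks the seed: a single point is as informative as the model for certain datasets under output perturbation, and for all datasets differing in one *label* under Noisy Gradient Descent (NGD).

Both negative results hold because the mean of the model moves by a matrix of rank one. When a record's *features* change, the Hessian changes too, and training can spread this change over many directions. This suggests a question:

> How many chosen seeds does an adversary need to learn, about any given record, what the model itself would reveal?

Section 3 answers it for output perturbation, with upper and lower bounds in terms of rational approximation for every first-order method with fixed coefficients. We then find the exact rate for gradient descent and show that momentum allows amplification against adversarial seeds. Section 4 treats NGD, where the covariance also depends on the record. Our attacks are non-adaptive, and the lower bounds in our theorems hold against adaptive adversaries. Proofs are in the appendix.

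**Related work.** The closest work is Section 3 of Pierquin et al. (2025). It shows that one seed extracts the top singular value of the shift, and notes that this may be less than its norm. We determine how large the remaining singular values can be. Later analyses of release size (Pierquin et al., 2026; Min and Shen, 2026) concern randomly drawn records.

In membership inference, Sablayrolles et al. (2019) showed that the target's loss is all an attacker needs when the parameters follow a Gibbs law. Suri et al. (2024) argued that parameter access helps for stochastic gradient descent. We quantify the gap between the two kinds of access by a number of queries. As in per-instance DP (Wang, 2019), we compare them pair by pair.

That rational functions preserve low-rank updates is known (Bernstein and Van Loan, 2000; Beckermann et al., 2021), and our upper bounds start from this fact. Our general converse combines the link between rank-one perturbations and Hankel matrices (Aleksandrov and Peller, 2010; Strang and MacNamara, 2014) with the Carathéodory–Fejér construction (Trefethen and Gutknecht, 1983). The sharper converse for gradient descent is related to the eigenvalue problem of the rational Remez algorithm (Werner, 1963).

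## 2. Background & Preliminaries

### 2.1. Differential Privacy

The trade-off function $T(V,W)(\alpha)$ is the smallest type II error of a level-$\alpha$ test of $V$ against $W$, and $G_a=T(\mathcal N(0,1),\mathcal N(a,1))$ (Dong et al., 2022). A pair with trade-off function $G_a$ has Rényi divergence $\alpha a^2/2$ at order $\alpha$.

An *$l$-seed attack* on a model $V\in\mathbb R^{n\times d}$ chooses $z_1,\dots,z_l\in\mathbb R^d$ and observes each $Vz_j$. The attacker knows both candidate datasets, may randomize, and may adapt each seed to earlier answers.

We write $\|\cdot\|$ for the Frobenius norm, $s_1\ge s_2\ge\cdots$ for singular values, and
$$\tau_l(\mu)^2=\sum_{j>l}s_j(\mu)^2 .$$
Thus $\tau_l(\mu)$ is the distance from $\mu$ to the matrices of rank at most $l$.

### 2.2. Linear Regression Setting

A dataset has $m$ records $(x_i,y_i)\in\mathbb R^d\times\mathbb R^n$. We absorb the step size and the factor $1/m$ into the records and the ridge penalty $\lambda\in[0,1)$. A gradient step on the regularized least-squares objective is then
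$$w\mapsto w-(wH-B),\qquad H=\lambda I+\sum_i x_ix_i^T,\qquad B=\sum_i y_ix_i^T .$$
Let $v^*$ be the minimizer of least norm, so that $v^*H=B$. An adjacent dataset replaces one record $(x,y)$ by $(x',y')$ and has matrices $H',B'$.

The pair is *admissible* if $H,H'\preceq I$, which is the usual step size condition, and both minimizers have norm at most $M$. The dimensions $n,d,m$ are arbitrary.

A first-order method with data-independent coefficients, run for $t$ steps from zero, returns $B\phi(H)$ for a polynomial $\phi$ of degree less than $t$. Its *residual polynomial* is $R(s)=1-s\phi(s)$. For gradient descent, $R(s)=(1-s)^t$.

### 2.3. Rational Approximation

The degree of $p/q$ in lowest terms is $\max(\deg p,\deg q)$. We denote by $E_k(f;J)$ the least uniform error on $J$ in approximating $f$ by a real rational function of degree at most $k$. We abbreviate $E_k(R;[\lambda,1])$ to $E_k$. Gonchar and Rakhmanov (1989) proved that
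$$\lim_{k\to\infty}E_k(e^{-y};[0,\infty))^{1/k}=1/\Lambda,\qquad \Lambda=9.28903\ldots\tag{1}$$
The number $1/\Lambda$ is Halphen's constant.

## 3. Chosen Seeds under Output Perturbation

### 3.1. Setting

The two models are $V=B\phi(H)+\sigma N$ and $W=B'\phi(H')+\sigma N$, where $N$ is a standard Gaussian matrix. Since $B'=v^*H'+\Xi$ with $\Xi=(y'-v^*x')x'^T-(y-v^*x)x^T$, their shift is
$$\mu=v^*\big(R(H)-R(H')\big)+\Xi\,\phi(H'),\qquad \operatorname{rank}\Xi\le2.\tag{2}$$

**Lemma 3.1** (Optimal attack). *Let $a_l^2=\sum_{j\le l}s_j(\mu)^2$. Every $l$-seed attack has trade-off function at least $G_{a_l/\sigma}$. Querying the top right singular vectors of $\mu$ attains it.*

The Rényi privacy loss that escapes the best attack is therefore $\alpha\tau_l(\mu)^2/(2\sigma^2)$. Exact ridge regression corresponds to $\phi(s)=1/s$ and $R=0$, so two seeds always suffice for it. In general we study the following quantity.

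**Definition 3.2** (Hidden sensitivity). $\Delta_l$ is the supremum of $\tau_l(\mu)$ over admissible pairs.

### 3.2. General First-Order Methods

**Theorem 3.3** (Seeds and rational degree). *For every $t$-step method, every $k\ge0$ and every $l\le 2k+1$,*
$$\Delta_{2k+2}\le 2ME_k,\qquad \Delta_l\ge\sqrt{1-\frac{l}{2k+2}}\;\frac{ME_k}{4\log(2t+1)} .$$

*Sketch of proof (details in Appendix A.3).* Replacing $R$ by a rational function of degree $k$ turns (2) into a matrix of rank at most $2k+2$. Conversely, if the Hessian is a path Laplacian and the target record sits at its end, the change in $R(H)$ is the Hankel matrix of the Chebyshev coefficients of $R$. A good attack approximates this matrix with low rank, and from that we construct a rational approximation of $R$. ∎

Let $l(\delta)$ be the least $l$ with $\Delta_l\le M\delta$, and $k(\delta)$ the least $k$ with $E_k\le\delta$. The theorem, with $l=k$ in the lower bound, gives
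$$k\big(6\delta\log(2t+1)\big)\le l(\delta)\le 2k(\delta/2)+2 .$$
By partial fractions, this says roughly that the adversary needs as many seeds as it takes ridge regressions, with complex penalties, to imitate the optimizer.

### 3.3. Gradient Descent

For gradient descent the logarithm can be removed.

**Theorem 3.4** (Exact rate). *Let $R(s)=(1-s)^t$.*

1. *For all $k\ge1$, $\ \dfrac{2ME_k}{\sqrt{k+1}}\le\Delta_{2k}\le2ME_{k-1}$.*
2. *For all $t$, $\lambda$ and $l\ge2$, $\ \Delta_l^2\le32M^2\,2^{-l}$.*
3. *If $\lambda=0$, both $\liminf_{t\to\infty}\Delta_l^2$ and $\limsup_{t\to\infty}\Delta_l^2$ are $M^2\Lambda^{-l+o(l)}$ as $l\to\infty$.*

**Interpretation with Rényi divergences.** The shift can have rank of order $t$. Even so, $O(\log(\alpha M^2/\sigma^2\delta))$ seeds bring the adversary within $\delta$ of the model's Rényi privacy loss, for every admissible pair. For long unregularized training, each further seed divides the worst-case remainder by $9.28903\ldots$ on average, and no adaptive strategy has a better rate.

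### 3.4. Momentum

The heavy-ball method is $w_{j+1}=w_j-(w_jH-B)+\beta(w_j-w_{j-1})$, with $w_{-1}=w_0=0$ and $0<\beta<1$. In this subsection $\lambda=0$.

**Proposition 3.5.** *Let $t\ge6$ and $d=2\lfloor t/6\rfloor$. For the heavy-ball method there is an admissible pair with $\|\mu\|=2M\beta^{t/2}$ on which the best attack with $l\le d$ seeds recovers exactly the fraction $l/d$ of the Rényi privacy loss.*

When $t$ is of order $1/(1-\beta)$, a shift of order $M$ thus stays almost entirely hidden from $o(t)$ seeds. The same spreading occurs for random data, where we can compute the whole spectrum of the shift.

**Proposition 3.6** (Gaussian data). *Let all features, including $x'$, be independent $\mathcal N(0,I_d/4m)$ vectors, labeled by a matrix $v^*$ with $v^{*T}v^*=I$. Fix a $t$-step method, let $d,m\to\infty$ with $d/m\to\kappa\in(0,1)$, and write*
$$R\Big(\tfrac{1+\kappa+2\sqrt\kappa\cos\theta}{4}\Big)=\sum_{j\ge0}b_j\cos j\theta,\qquad h_j=\frac{\sqrt\kappa}{2}\sum_{i\ge0}(-\sqrt\kappa)^i\,(b_{j+i}-b_{j+i+2}).$$
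*Then $\operatorname{rank}\mu\le2t$, and the top $2t$ singular values of $\mu$ converge in probability to those of $(h_{i+j-1})_{i,j\le t}$, each taken twice.*

*Moreover, there are $\beta_\kappa<1$ and $C_\kappa$ such that, for the heavy-ball method with $\beta\ge\beta_\kappa$, the limiting fraction of the Rényi privacy loss recovered by $l$ seeds is at most $C_\kappa l/t$.*

**Discussion.** This amplification holds for typical pairs. It is not a better worst-case DP guarantee, since changing only a label still produces a shift of rank one.

## 4. Chosen Seeds under Noisy Gradient Descent

NGD starts from $V_0=\sigma_0N_0$ and iterates $V_{j+1}=V_j-(V_jH-B)+\nu N_{j+1}$ with $\nu>0$. Pierquin et al. (2025) take $\sigma_0=1$ and $\nu^2=2\eta\sigma^2$ for step size $\eta$. The mean of $V_t$ is the gradient descent iterate. Its rows are independent Gaussians with covariance $c(H)$, where
$$c(s)=\sigma_0^2R(s)^2+\nu^2\,\frac{1-R(s)^2}{s(2-s)},\qquad R(s)=(1-s)^t .\tag{3}$$
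We write $W_t$ for the model trained on the adjacent dataset.

### 4.1. Training to Convergence

**Proposition 4.1** (Four seeds). *Let $\lambda>0$ and $Z=(x,x',Hx,Hx')$. For every admissible pair,*
$$T(V_\infty Z,W_\infty Z)=T(V_\infty,W_\infty).$$
*If these four vectors are linearly independent, no three non-adaptive seeds achieve equality.*

### 4.2. Finite Training Time

Let $\mathcal K_l$ be $\mathrm{KL}(V_t\|W_t)$ minus the largest KL divergence between the two transcripts of an $l$-seed attack. Put $\gamma=1+\sigma_0^2/(t\nu^2)$.

**Theorem 4.2.** *There is a universal constant $C$ with the following properties.*

1. *For every admissible pair, every $t$ and every $l\ge15$, non-adaptive seeds achieve*
$$\mathcal K_l\le C\gamma^3\Big(n+\frac{M^2}{t\nu^2}\Big)2^{-l/6}.$$
2. *Let $\lambda=0$. For all $n,l\ge1$, all $\sigma_0,\nu$ and all $t\ge Cl$, some admissible pair has $\mathcal K_l\ge n\,e^{-Cl}$.*

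Suppose that $\gamma$ and $M^2/(nt\nu^2)$ are bounded, that $\delta$ is small, and that $t$ exceeds a constant times $\log(n/\delta)$. Then $\Theta(\log(n/\delta))$ seeds are necessary and sufficient to guarantee $\mathcal K_l\le\delta$. Exact equality requires $\Omega(t)$ seeds, even when $n=1$.

**Interpretation with trade-off functions.** If non-adaptive seeds $Z$ leave a gap of at most $2\delta^2$, then for $\alpha\le1-\delta$,
$$T(V_tZ,W_tZ)(\alpha+\delta)\le T(V_t,W_t)(\alpha).$$
Indeed, the adversary can complete the answers into a full model using the conditional law of $W_t$, and then run any test designed for the model. The type II error is unchanged. By the chain rule and Pinsker's inequality, the type I error grows by at most $\delta$.

## 5. Conclusion & Perspectives

The protection gained by hiding a linear model from an adversary who chooses seeds depends on the optimizer, through the rational approximability of its residual polynomial. For gradient descent and NGD, logarithmically many queries let an auditor who knows both datasets nearly match one who sees the parameters. With momentum this can fail.

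We do not know whether the logarithm in Theorem 3.3 is necessary, and we have not determined the exact exponent in Theorem 4.2. Clipping and non-quadratic losses break identity (2) and need other tools.

## Impact Statement

These results indicate when a query limit protects individuals and when it does not. They may help in designing audits. Query limits should not replace a DP guarantee for the model.

## A. Proofs of Section 3

### A.1. Proof of Lemma 3.1

We use the Brownian argument of Smith and Thakurta (2022). We may assume $l\le d$. By Gram–Schmidt we may take the seeds orthonormal, replacing any redundant seed by a new direction.

Given the past, the $j$-th answer, centered and divided by $\sigma$, is $\mathcal N(0,I_n)$ under one hypothesis and $\mathcal N(\mu z_j/\sigma,I_n)$ under the other. Its component orthogonal to $\mu z_j$ is pure noise. Its component along $\mu z_j$ can be simulated from a fresh increment, of duration $\|\mu z_j\|^2/\sigma^2$, of a Brownian motion with drift $0$ or $1$.

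By Ky Fan's inequality the total duration is at most $a_l^2/\sigma^2$. The transcript is therefore a post-processing of the path up to that time, whose trade-off function is $G_{a_l/\sigma}$. The top singular vectors give a Gaussian shift of norm $a_l$, which attains the bound. ∎

### A.2. Rank-One Pairs

**Lemma A.1.** *If $r$ has degree at most $k$ and no pole on the spectra of $H,H'$, then $\operatorname{rank}(r(H)-r(H'))\le k\operatorname{rank}(H-H')$.*

*Proof.* For degree one, use linearity or the resolvent identity. In general, factor $r$ over $\mathbb C$ into at most $k$ functions of degree one and telescope the product. ∎

A *rank-one pair on $J$* consists of symmetric matrices $A$ and $A'=A+uu^T$ with spectra in $J$. We write $\Theta(f)=f(A')-f(A)$.

Any interlacing numbers $a_1<b_1<\dots<a_N<b_N$ are the spectra of such a pair. Take $A=\operatorname{diag}(a_i)$ and $u_i>0$ with
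$$u_i^2=\prod_j(b_j-a_i)\Big/\prod_{j\ne i}(a_j-a_i).$$

**Lemma A.2.** *For every rank-one pair on $[\lambda,1]$ of size at least $k+1$, and every $l\le2k+1$,*
$$\Delta_l\ge M\sqrt{1-\tfrac{l}{2k+2}}\;s_{k+1}(\Theta(R)).$$

*Proof.* Replacing both matrices by convex combinations with $I$ and passing to the limit, we may assume $A\succ\lambda I$. Let $H_0=A\oplus A$. Take the columns of $(H_0-\lambda I)^{1/2}$ as the common features, and set $x=(u,0)$ and $x'=(0,u)$. Then
$$H=A'\oplus A,\qquad H'=A\oplus A'.\tag{4}$$

Fix any $v^*$ of norm $M$. The common features form a basis, so we can choose their labels to contribute $v^*H_0$ to $B$. With $y=v^*x$ and $y'=v^*x'$, both datasets have minimizer $v^*$, and (2) gives $\mu=v^*(\Theta(R)\oplus-\Theta(R))$.

Let the rows of $v^*$ be the top $2k+2$ singular vectors of this block matrix, scaled by $M/\sqrt{2k+2}$. Then $\mu$ has $2k+2$ singular values that are at least $Ms_{k+1}(\Theta(R))/\sqrt{2k+2}$. ∎

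### A.3. Proof of Theorem 3.3

**Upper bound.** Let $r$ be a best approximant of degree at most $k$ and put $e=R-r$. By (2) and Lemma A.1, $\mu$ differs from a matrix of rank at most $2k+2$ by $v^*(e(H)-e(H'))$. This has norm at most $2ME_k$.

**Lower bound.** We use the theorems of Adamyan, Arov and Krein (1971) and of Kronecker (see Peller, 2003, Chapters 1 and 4) in the following form.

> Let $(g_j)_{j\ge1}$ be real and finitely supported. There is a rational function $h(z)=\sum_{j\ge1}h_jz^j$ of degree at most $k$, analytic in the unit disc, such that the operator norm of $(g_{i+j-1}-h_{i+j-1})_{i,j\ge1}$ equals $s_{k+1}\big((g_{i+j-1})_{i,j\ge1}\big)$. It is unique, and hence has real coefficients.

Assume $k<t$, since otherwise $E_k=0$. Map $[\lambda,1]$ to $[-1,1]$ by an increasing affine map, which preserves rank-one pairs. Write $R=\sum_{j\le t}\hat R_j\mathsf T_j$ in Chebyshev polynomials.

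Let $A_\pm$ be the $t\times t$ tridiagonal matrices with off-diagonal entries $1/2$ and diagonal $(\pm1/2,0,\dots,0)$. Then $(A_-,A_+)$ is a rank-one pair on $[-1,1]$.

The semi-infinite versions of $A_\pm$ act as $f_i\mapsto(f_{i-1}+f_{i+1})/2$ on sequences extended by $f_{1-i}=\pm f_i$. So $\mathsf T_j(A_\pm)$ acts as $f_i\mapsto(f_{i-j}+f_{i+j})/2$, and $\mathsf T_j(A_+)-\mathsf T_j(A_-)$ has $(i,i')$ entry $\mathbf 1\{i+i'-1=j\}$. Truncation does not affect this for $j\le t$, because a walk of length at most $t$ that uses the loop at site $1$ stays in $\{1,\dots,t\}$. Hence
$$\Theta(R)=(\hat R_{i+j-1})_{i,j\le t}.$$

Put $\rho=e^{-1/t}$ and $g_j=\rho^{-j}\hat R_j$. The Hankel matrix of $g$ is $\Theta(R)$ multiplied on both sides by $\operatorname{diag}(\rho^{1/2-i})_{i\le t}$, then padded with zeros. Its $(k+1)$-th singular value is therefore at most $S=e^2s_{k+1}(\Theta(R))$.

Take $h$ as above and set $\psi(z)=\sum_{j\ge1}(g_j-h_j)z^j$. For $|z|<1$,
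$$|\psi'(z)|=\Big|\sum_{i,j\ge1}(g_{i+j-1}-h_{i+j-1})z^{i-1}z^{j-1}\Big|\le\frac{S}{1-|z|^2}.$$
Integrating along a radius gives $|\psi|\le S\operatorname{artanh}\rho\le\frac S2\log(2t+1)$ on $|z|=\rho$. Define
$$r(\cos\theta)=\hat R_0+\tfrac12\big(h(\rho e^{i\theta})+h(\rho e^{-i\theta})\big).$$
This is a ratio of even trigonometric polynomials of degree at most $k$, so $r$ is a real rational function of degree at most $k$. Also $(R-r)(\cos\theta)=\operatorname{Re}\psi(\rho e^{i\theta})$. Thus $E_k\le4\log(2t+1)\,s_{k+1}(\Theta(R))$, and Lemma A.2 concludes. ∎

### A.4. Proof of Theorem 3.4

The main step is an exact identity.

**Lemma A.3.** *Let $f(w)=w^t$, let $k<t$, and let $J\subset[0,\infty)$ be a compact interval. The supremum of $s_{k+1}(\Theta(f))$ over rank-one pairs on $J$ equals $2E_k(f;J)$. If $0\notin J$, it is attained in dimension $k+1$.*

*Proof.* Write $E=E_k(f;J)>0$. Lemma A.1 gives the upper bound. For the lower bound we may assume $0\notin J$, since affine rescaling shows that $E$ is continuous in the endpoints of $J$. Descartes' rule of signs gives:

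(D) If $p,q$ have degree less than $j\le t$ and are not both zero, then $w^tq-p$ has at most $2j-1$ positive zeros, counted with multiplicity.

*Choice of the pair.* Let $r=p/q$ be the best approximant, in lowest terms, of degree $k-\delta$. By Chebyshev's equioscillation theorem, $f-r$ takes the values $\pm E$ alternately at $2k+2-\delta$ points. It thus has at least $2k+1-\delta$ zeros, whereas (D) allows $2k+1-2\delta$. Hence $\delta=0$.

Label the points $a_1<b_1<\dots<a_{k+1}<b_{k+1}$ and take the corresponding pair from Appendix A.2. Then
$$\Theta(f)=\Theta(r)\pm2E\,I .$$
The orthogonal matrix of eigenvectors of $A'$ has entries $Q_{ij}=u_i\omega_j/(b_j-a_i)$ with $\omega_j>0$. With $g[a,b]$ denoting a divided difference, every function $g$ satisfies
$$(\Theta(g)Q)_{ij}=u_i\omega_j\,g[a_i,b_j].\tag{5}$$

*An alternating singular vector.* Set
$$\xi_j=\frac{q(b_j)}{\omega_j\prod_{i\ne j}(b_j-b_i)} .$$
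Since $q$ has no zero on $J$, these numbers alternate strictly in sign. By (5), $(\Theta(r)Q\xi)_i/u_i$ is the $k$-th divided difference, at $b_1,\dots,b_{k+1}$, of
$$\frac{p(w)-r(a_i)q(w)}{w-a_i}.$$
This is a polynomial of degree less than $k$, so $\Theta(r)Q\xi=0$. Put $L=\Theta(f)Q$. Since $\Theta(f)$ is symmetric, $L^TL\xi=4E^2\xi$.

*It belongs to the smallest singular value.* Let $j\le k+1$, and let $(\alpha_i)$ and $(\beta_i)$ be any strictly increasing positive $j$-tuples. We claim that $\det(f[\alpha_i,\beta_{i'}])\ne0$. Otherwise, for a null vector $\zeta\ne0$, the polynomial
$$\prod_i(w-\beta_i)\cdot\sum_i\zeta_i\,f[w,\beta_i]$$
has $2j$ positive zeros with multiplicity. It has the form $w^t\tilde q-\tilde p$ with $\tilde q\neq0$ and both degrees less than $j$, contradicting (D).

The set of such tuples is connected, so the sign of the determinant depends only on $j$. By (5) and Cramer's rule, $L^{-1}$ has a strict checkerboard sign pattern. Conjugating $(L^TL)^{-1}$ by $\operatorname{diag}((-1)^j)$ therefore gives a matrix with positive entries, for which $(|\xi_j|)$ is a positive eigenvector. By the Perron–Frobenius theorem, $1/(4E^2)$ is its largest eigenvalue. Hence $s_{k+1}(\Theta(f))=2E$. ∎

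The next lemma adapts an argument of Cody et al. (1969).

**Lemma A.4.** *Let $R(s)=(1-s)^t$. There is a rational function $r$ of degree at most $k$ with $0\le r-R\le2^{-k}(1-R)$ on $[0,1]$. For $k\ge1$ it also satisfies $r(s)\le1/(1+ts)$.*

*Proof.* Put $y=s/(1-s)$, $F=(1+y)^t=1/R$, $F_k=\sum_{i\le k}\binom tiy^i$ and $r=1/F_k$. For $j>k$, the coefficient of $y^j$ in $(F-1)F_k$ is
$$\sum_{i\le k}\binom ti\binom t{j-i}\ge\binom tj\sum_{i\le k}\binom ji\ge2^k\binom tj .$$
So $0\le F-F_k\le2^{-k}(F-1)F_k$. Dividing by $FF_k$ gives the first claim, and $F_k\ge1+ty$ gives the second. ∎

*Proof of Theorem 3.4.* In part 1, the upper bound is Theorem 3.3. The lower bound is trivial for $k\ge t$. For $k<t$ it follows from Lemmas A.2 and A.3, since the substitution $w=1-s$ only exchanges the roles of $A$ and $A'$.

Part 2 follows from $E_k\le2^{-k}$ with $k=\lfloor l/2\rfloor-1$.

For part 3, the substitution $y=ts/(1-s)$ preserves degrees and turns $R$ into $(1+y/t)^{-t}$, which converges to $e^{-y}$ uniformly on $[0,\infty)$. Hence $E_k\to E_k(e^{-y};[0,\infty))$, as observed by Nakatsukasa and Trefethen (2018). Now combine part 1, equation (1) and the monotonicity of $\Delta_l$ in $l$. ∎

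### A.5. Proofs of Propositions 3.5 and 3.6

**Proposition 3.5.** The heavy-ball residuals satisfy $R_{j+1}=(1+\beta-s)R_j-\beta R_{j-1}$ with $R_{-1}=R_0=1$. For $s=1+\beta-2\sqrt\beta\cos\vartheta$, the solution is
$$R_t(s)=\beta^{t/2}\,\frac{\sin((t+1)\vartheta)-\sqrt\beta\sin(t\vartheta)}{\sin\vartheta}.\tag{6}$$
At $\vartheta=j\pi/t$ with $1\le j\le d$, we have $s\in(0,1]$ and $R_t(s)=(-1)^j\beta^{t/2}$. Using these points as interlacing spectra gives $\Theta(R_t)=2\beta^{t/2}I_{d/2}$. The construction of Lemma A.2 with $2k+2=d$ then gives a shift with $d$ singular values, all equal to $2M\beta^{t/2}/\sqrt d$. Apply Lemma 3.1. ∎

**Proposition 3.6.** Here $\Xi=0$, so $\mu$ has the singular values of $R(H)-R(H')$, whose rank is at most $2t$. Let $H_0$ be the Hessian of the common records. The trace of each power of $R(H)-R(H')$ is a fixed polynomial in the numbers $z^TH_0^jz'$ with $z,z'\in\{x,x'\}$.

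By independence and the Marchenko–Pastur theorem, these numbers converge in probability to $0$ when $z\ne z'$, and to $u^TA^ju$ otherwise, where
$$A=\tfrac14\big((1+\kappa)I+\sqrt\kappa\,\mathsf J-\kappa e_1e_1^T\big),\qquad u=\tfrac{\sqrt\kappa}2e_1 .$$
Here $\mathsf J$ is the adjacency matrix of the half-line, and $4A$ is the Jacobi matrix of the Marchenko–Pastur law. Since the rank is bounded, convergence of these traces gives convergence of the eigenvalues to those of $\Theta(R)\oplus-\Theta(R)$.

To compute $\Theta(R)$, first take $f(w)=(\zeta+\zeta^{-1}-w)^{-1}$ with $\zeta$ small. Then $f(\mathsf J)e_1=(\zeta^i)_{i\ge1}$, and the Sherman–Morrison formula gives
$$\big(f(\mathsf J)-f(\mathsf J-\sqrt\kappa\,e_1e_1^T)\big)_{ij}=\frac{\sqrt\kappa\,\zeta^{i+j}}{1+\sqrt\kappa\,\zeta}.$$
The cosine coefficients of $f(2\cos\theta)$ are $b_j=2\zeta^{j+1}/(1-\zeta^2)$ for $j\ge1$, so the right side is $h_{i+j-1}$. Expanding in powers of $(\zeta+\zeta^{-1})^{-1}$ proves the formula for all polynomials.

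For the last claim, constants may depend on $\kappa$. Both $A$ and $A'$ have spectrum $I_\kappa=[(1-\sqrt\kappa)^2/4,(1+\sqrt\kappa)^2/4]$. Their spectral measures $\pi_0,\pi_1$ at $e_1$ are rescaled Marchenko–Pastur and semicircle laws, whose densities are bounded below on the middle half of $I_\kappa$.

For $\beta$ near $1$, the angle $\vartheta$ in (6) stays in a compact subset of $(0,\pi/2)$ as $s$ ranges over $I_\kappa$. There, $|R|=O(\beta^{t/2})$ and $|R'|=O(t\beta^{t/2})$. In particular $s_1(\Theta(R))^2=O(\beta^t)$. On the other hand, telescoping each monomial gives
$$\|\Theta(R)\|^2=\|u\|^4\iint R[a,b]^2\,d\pi_0(a)\,d\pi_1(b).$$
For large $t$, the middle half of $I_\kappa$ contains $\Omega(t)$ points, with spacing of order $1/t$, at which $R$ alternates between $\pm\beta^{t/2}$. Each consecutive pair gives a square of side $\Omega(1/t)$ on which $|R[a,b]|=\Omega(t\beta^{t/2})$, and these squares are disjoint. Hence $\|\Theta(R)\|^2=\Omega(t\beta^t)$, and Lemma 3.1 gives the fraction $O(l/t)$. For bounded $t$ the claim is trivial. ∎

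## B. Proofs of Section 4

Throughout, $\Sigma$ and $\Sigma'$ are the row covariances of the two models.

### B.1. Proof of Proposition 4.1

At convergence the mean is $BH^{-1}$ and $\nu^2\Sigma^{-1}=2H-H^2$. Put $E=H'-H=x'x'^T-xx^T$. Up to constant factors, the quadratic and linear coefficients of the log-likelihood ratio are
$$2E-HE-EH-E^2\qquad\text{and}\qquad(B'-B)(2I-H)-B'E .$$
The rows of both matrices lie in the span of the columns of $Z$. The likelihood ratio is therefore a function of the four answers, and the trade-off functions agree.

Conversely, equal trade-off functions imply equal KL divergences, so the answers are a sufficient statistic. The span of the seeds must then contain the range of the quadratic coefficient. In the basis $(x,x',Hx,Hx')$, this coefficient has off-diagonal blocks $\operatorname{diag}(1,-1)$ and a zero lower right block. Its rank is four. ∎

### B.2. Proof of Theorem 4.2, Upper Bound

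**Reduction to low-rank approximation.** Let $\mu$ be the mean shift (2), and put
$$\tilde\mu=\mu\Sigma'^{-1/2},\qquad U=\Sigma^{1/2}\Sigma'^{-1/2},\qquad\Gamma=U-U^{-T}=\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}.$$
Center and whiten so that $W_t$ is standard Gaussian. Then $V_t$ becomes $-\tilde\mu+NU$, and the gradient of the log-likelihood ratio at this point is $-\tilde\mu+N\Gamma$.

Query a subspace, and let $\Pi$ project onto its orthogonal complement. By the chain rule, the gap is the expected conditional KL divergence of the unobserved coordinates. Under $W_t$ these are conditionally standard Gaussian. For standard Gaussian $Q$, the logarithmic Sobolev inequality states that $\mathrm{KL}(P\|Q)\le\frac12\mathbb E_P\|\nabla\log(dP/dQ)\|^2$. So the gap is at most $\frac12\|\tilde\mu\Pi\|^2+\frac n2\|\Gamma\Pi\|^2$. Querying top right singular vectors of both matrices yields
$$\mathcal K_{l_1+l_2}\le\tfrac12\tau_{l_1}(\tilde\mu)^2+\tfrac n2\tau_{l_2}(\Gamma)^2.\tag{7}$$

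**Control of the whitening.** On $[0,1]$ we have $R(s)^2\le1/(1+2ts)$, and so
$$\frac t{1+2ts}\le\frac{1-R(s)^2}{s(2-s)}\le\min(t,1/s).$$
With (3), this gives
$$\tfrac12\nu^2\le(s+1/t)\,c(s)\le2\gamma\nu^2.\tag{8}$$
Let $K=H+I/t$ and $K'=H'+I/t$. Since $K'\preceq K+x'x'^T$, we have $s_2(K^{-1/2}K'^{1/2})\le1$. By (8), $s_2(U)\le2\sqrt\gamma$. Symmetrically, $s_2(U^{-1})\le2\sqrt\gamma$.

**The mean.** Take $r$ from Lemma A.4 with $k\ge1$, and let $g=(R-r)/\sqrt c$. We have $(R-r)^2\le2^{-k}/(1+ts)$, so $g^2\le2^{1-k}/(t\nu^2)$ by (8). By (2) and Lemma A.1, $\tilde\mu$ equals $v^*(g(H)U-g(H'))$ up to a matrix of rank at most $2k+2$. Removing the top singular component of $U$ gives
$$\tau_{2k+3}(\tilde\mu)^2\le18\gamma M^22^{-k}/(t\nu^2).$$

**The covariance.** Define $\tilde c$ by replacing $R$ with $r$ in (3). It has degree at most $2k+2$, and it has no pole on $[0,1]$ because $r(0)=1$. Lemma A.4 gives
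$$0\le r^2-R^2\le2^{1-k}(1-R)/(1+ts).$$
By (3) and (8), the relative error $\epsilon=(c-\tilde c)/c$ satisfies
$$|\epsilon|\le2^{2-k}(\gamma-1)+2^{1-k}\le4\gamma2^{-k}.$$
By Lemma A.1, $\Gamma$ equals $\epsilon(H)U-U^{-T}\epsilon(H')$ up to a matrix of rank at most $4k+4$. Hence $s_{4k+7}(\Gamma)\le16\gamma^{3/2}2^{-k}$ for every $k\ge1$. Summing these bounds gives $\tau_{4k+6}(\Gamma)^2=O(\gamma^34^{-k})$.

Inserting both estimates into (7) with $k=\lfloor(l-9)/6\rfloor$ proves part 1. ∎

### B.3. Proof of Theorem 4.2, Lower Bound

Set $k=l+4$ and $L=2k+1$, and assume $t\ge17L$. Parametrize $w=1-s=e^{-y/(2t)}$. By (3),
$$c=a\,w^{2t}+b,\qquad b=\frac{\nu^2}{1-w^2},\qquad a=\sigma_0^2-b .$$
The maximum of $c$ is $c_{\max}=\sigma_0^2+t\nu^2$.

**Choice of an interval.** For $0<y\le t$ we have $t\nu^2/y\le b\le2t\nu^2/y$. Take $y_0=L$ if $\sigma_0^2\le t\nu^2/(4L)$, and $y_0=16L$ otherwise. Let $J$ be the range of $w$ for $y\in[y_0,y_0+L]$. In both cases $|a|\ge c_{\max}/(10L)$ on $J$.

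**A lower bound on the approximation error.** We show that $E=E_k(w^{2t};J)\ge e^{-O(k)}$. Let $p/q$ be the best approximant, and let $w_j$ correspond to $y=y_0+j$ for $0\le j\le L$.

As a function of $j$, $p(w_j)$ is a linear combination of geometric sequences with the $k+1$ ratios $e^{-i/(2t)}\in[e^{-1/2},1]$, $0\le i\le k$. Likewise $w_j^{2t}q(w_j)$ is a combination with the $k+1$ ratios $e^{-1-i/(2t)}\in(0,e^{-1}]$.

Choose $j$ to maximize $|q(w_j)|$. Let $P(z)=\sum_{i\le L}P_iz^i$ vanish at the first group of ratios and equal $z^j$ at the second. If $\chi$ is the monic polynomial with all $2k+2$ ratios as roots, Hermite's formula gives
$$P(z)=\frac1{2\pi i}\oint_{|\zeta|=1/2}\frac{\chi(\zeta)-\chi(z)}{\zeta-z}\,\frac{\zeta^j}{\chi(\zeta)}\,d\zeta .$$
The contour is at distance more than $1/10$ from every root, so $\sum_i|P_i|\le e^{O(k)}$. By construction,
$$|w_j^{2t}q(w_j)|=\Big|\sum_iP_i\big(w_i^{2t}q(w_i)-p(w_i)\big)\Big|\le e^{O(k)}E\,|q(w_j)| .$$
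Since $w_j^{2t}\ge e^{-17L}$, the claim follows.

**The datasets.** Take the pair that Lemma A.3 provides for $w^{2t}$ on $J$. The functions $a$ and $b$ have degree two. By Lemma A.1, $\Theta(c)$ differs from $a(A')\Theta(w^{2t})$ by a matrix of rank at most four. Therefore
$$s_{l+1}(\Theta(c))\ge\frac{c_{\max}}{10L}\,2E=:\epsilon\,c_{\max},\qquad\epsilon\ge e^{-O(l)} .$$
Return to the variable $s$ and use the datasets (4) with all labels zero. Then $\Sigma-\Sigma'=\pm(\Theta(c)\oplus-\Theta(c))$ has $l+1$ eigenvalues that are at least $\epsilon c_{\max}$. Since $\Sigma'\preceq c_{\max}I$, the matrix $\Sigma\Sigma'^{-1}$ has $l+1$ eigenvalues that are at least $1+\epsilon$. Equivalently,
$$z^T\Sigma'^{-1}z\ge(1+\epsilon)\,z^T\Sigma^{-1}z\tag{9}$$
on a subspace of dimension $l+1$.

**Adaptive attacks.** Each seed is a function of the earlier answers and of independent randomness. Conditioning on a transcript therefore amounts to conditioning on the realized linear constraints.

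Given the transcript, the rows are independent Gaussians on translates of the orthogonal complement of the seeds. Their precision forms are the restrictions of $\Sigma^{-1}$ or $\Sigma'^{-1}$ to this complement. It has codimension at most $l$, so it contains a nonzero vector satisfying (9).

The formula for the KL divergence between Gaussians then bounds the conditional divergence below by
$$\tfrac n2\big(\epsilon-\log(1+\epsilon)\big)\ge n\,e^{-O(l)}$$
for every transcript. The chain rule proves part 2. ∎
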